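# On the price of studentization for inference on realized treatment effects with few treated units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez and Ferman (2025) show that a test built for homogeneous effects is valid for the realized average effect if effects are independent of untreated outcomes and the test depends on them only through their average. We determine how far the second requirement can be relaxed, with iid errors, a fixed number $N_1\ge2$ of treated units, and the number of controls tending to infinity. For the two-sided studentized permutation test at nominal level $\gamma$, the worst-case limiting size is asymptotic to $\gamma^{1/N_1}$ as $\gamma\to0$ when $N_1\ge3$, and to $\sqrt{2\gamma}$ when $N_1=2$. At the 5% level it exceeds 22% for every $N_1$, and 36% for $N_1=3$. Among continuous statistics of the treated residuals, only functions of the mean are valid at all levels for all error laws. On the other hand, the requirement can be weakened to a convexity condition, which the limiting $t$-test satisfies, exactly when the error density is log-concave.

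## 1. Introduction

With few treated units and many controls, critical values are often obtained by computing a statistic on placebo groups of untreated units (Conley and Taber, 2011; Ferman and Pinto, 2019). This calibrates the test under a sharp null, in which all treated units have the same effect. Alvarez and Ferman (2025), henceforth AF, ask what such tests deliver when effects are heterogeneous. They prove validity for the realized average effect under two requirements. Effects must be independent of untreated outcomes, and the test must depend on the effects only through their average (their Condition 1).

The second requirement excludes studentized statistics. The exclusion matters, because studentization is the standard way to protect a permutation test against heterogeneity in large samples (Janssen, 1997; Chung and Romano, 2013; Wu and Ding, 2021). It is also used with few treated clusters (MacKinnon and Webb, 2020). One might expect it to be harmless here: independent effects add dispersion to the treated outcomes, and under normal errors this makes the $t$-test conservative. Remark 3 of AF warns that validity can nevertheless fail, crediting earlier discussions by de Chaisemartin and D'Haultfœuille and by Alvarez, Ferman and Wüthrich (2025). The remark does not say how large the failure can be, or for which errors it occurs.

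Our main result measures the failure. Fix $N_1\ge2$, take iid errors, let the number of controls diverge, and consider the worst case over error laws and effects. The size of the two-sided studentized permutation test at nominal level $\gamma$ is
$$
\gamma^{1/N_1}+O\big(\gamma^{1/(N_1-1)}\big)\quad\text{if }N_1\ge3,
\qquad\qquad
\sqrt{2\gamma}+O(\gamma)\quad\text{if }N_1=2,
$$
where the implied constants depend only on $N_1$. The lower bounds use deterministic effects and mixtures of three normal laws. The exponent is unchanged if errors are required to be symmetric and unimodal, and it cannot be improved by studentizing with another norm of the demeaned outcomes. Most of the work lies in the matching upper bound, which holds for every atomless error law.

Two shorter results complete the picture. First, Condition 1 is necessary for a continuous statistic to be valid at all levels and for all error laws. Second, it can be replaced by a much weaker convexity condition if and only if the errors are log-concave. The studentized test is therefore asymptotically valid for the realized effect under, for example, logistic, Laplace, uniform or centered exponential errors.

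Our analysis uses the classical description of the $t$-test as a cone (Hotelling, 1961; Efron, 1969). Bakirov and Székely (2006) and Ibragimov and Müller (2010) bound its size for normal observations with equal means and unequal variances. Here the means differ, and the critical value adapts to the error law. The closest recent work we know is Chen, Kiesel and Woody (2026), who bound the coverage of Wald intervals when a few units dominate the outcome variation. Their analysis is design-based, with normal critical values and a treated group proportional to the sample. We are not aware of an earlier rate for the worst-case size studied here. Our log-concavity result, in contrast, applies known inequalities of Anderson (1955) type, due to Mudholkar (1966) and Marshall and Olkin (1974).

## 2. Leading example

### 2.1. Setup

Units $1,\dots,N_1$ are treated and $N_0$ further units are not. Assignment is held fixed. We write $k=N_1\ge2$ throughout. The effects on the treated are $\alpha_i=Y_i(1)-Y_i(0)$, and the target is their realized average $\bar\alpha$.

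Let $\mathcal F$ be the set of laws with mean zero, finite variance, and a density that is positive near zero.

**Assumption 2.1.** $Y_i(0)=\mu+\epsilon_i$ for all units, with $\epsilon_i$ iid from some $F\in\mathcal F$.

**Assumption 2.2.** The vector $\alpha=(\alpha_1,\dots,\alpha_k)$ is independent of the untreated outcomes.

Write $\epsilon=(\epsilon_1,\dots,\epsilon_k)$ for the treated errors. Heterogeneity is described by $\eta=\alpha-\bar\alpha\mathbf 1$, which belongs to $H=\{\eta\in\mathbb R^k:\sum_i\eta_i=0\}$.

### 2.2. The studentized permutation test with many controls

To test $\bar\alpha=b$, subtract $b$ from the treated outcomes. For each set $G$ of $k$ units, compute on the adjusted data
$$
W(G)=\frac{\bar Y_G-\bar Y_{G^c}}{\sqrt{s_G^2/k+s_{G^c}^2/N_0}},
$$
where $s^2$ is the usual sample variance. The p-value $\hat p_b$ is the fraction of sets $G$ for which $|W(G)|$ is at least its value at the treated set. Rejecting when $\hat p_b\le\gamma$ gives a valid test of the sharp null for every $N_0$.

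For $y\in\mathbb R^k$, let $t(y)=\sqrt k\,\bar y/s(y)$. For $F\in\mathcal F$, the function $c\mapsto P[|t(\epsilon)|>c]$ is continuous and strictly decreasing on $[0,\infty)$. Let $c_\gamma(F)$ be the point where it equals $\gamma\in(0,1)$.

**Lemma 1.** *Under Assumptions 2.1 and 2.2, with $k$ and $F$ fixed and $N_0\to\infty$,*
$$
P[\hat p_{\bar\alpha}\le\gamma\mid\alpha]\longrightarrow P\big[\,|t(\epsilon+\eta)|>c_\gamma(F)\mid\eta\,\big].
$$

*Proof.* Condition on $\alpha$ and take $\mu=0$. Let $G$ and $G'$ be independent uniform $k$-subsets. With probability tending to one, these two sets and the treated set are pairwise disjoint. The means over their complements are $o_P(1)$ and the variances are $O_P(1)$. Hence the observed statistic converges in probability to $t(\epsilon+\eta)$, and $(W(G),W(G'))$ converges in law to two independent copies of $t(\epsilon)$.

By the second-moment argument of Hoeffding (1952), the permutation distribution function of $|W|$ converges in probability to that of $|t(\epsilon)|$. The convergence is uniform because the limit is continuous. The claim follows because $|t(\epsilon+\eta)|$ has no atom at $c_\gamma(F)$. ∎

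### 2.3. How heterogeneity can shrink the standard error

*Example 1.* Two districts receive a program. Each district, treated or not, has a shock of $+1$ with probability $0.15$, a shock of $-1$ with probability $0.15$, and no shock otherwise. Outcomes also contain $N(0,\sigma^2)$ noise, and we let $\sigma\to0$. With two treated units, $t(y)=(y_1+y_2)/|y_1-y_2|$.

Under the sharp null, $|t|$ diverges only when both districts have the same nonzero shock. This has probability $0.045$, so the 5% critical value stays bounded.

Now suppose the effect in district 2 exceeds that in district 1 by one. The treated outcomes nearly coincide if only district 1 has a shock and it is positive, or if only district 2 has a shock and it is negative. In both cases the estimate of $\bar\alpha$ is off by about $1/2$, while the standard error is nearly zero. The true value is therefore rejected with limiting probability $2(0.15)(0.7)=0.21$.

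In general, a very large $t$-statistic may need $k$ rare shocks under the sharp null but only one under heterogeneity. The next section shows that, at small levels, this is the worst that can happen.

## 3. General results

### 3.1. Setting

Motivated by Lemma 1, we work in the limit where the controls reveal $\mu$ and $F$. For a statistic $T$ on $\mathbb R^k$, the sharp-null critical value is
$$
c_\gamma(F;T)=\inf\{c:P[T(\epsilon)>c]\le\gamma\}.
$$

**Definition 1.** The *worst-case size for the realized effect* of $T$ is
$$
R(\gamma;T)=\sup_{F\in\mathcal F}\ \sup_{\eta\in H}\ P\big[T(\epsilon+\eta)>c_\gamma(F;T)\big].
$$
We write $R_k(\gamma)=R(\gamma;|t|)$.

The supremum is taken after the limit in $N_0$, so the distortions below are not caused by a shortage of controls. If $T$ is a function of $\bar y$, then $T(\epsilon+\eta)=T(\epsilon)$ and $R(\gamma;T)\le\gamma$. This is the result of AF in the present notation.

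### 3.2. The worst-case size of the studentized test

**Proposition 1.** *For every $\gamma\in(0,1)$:*

*(a) $\ |R_2(\gamma)-\sqrt{2\gamma}|\le2\gamma$.*

*(b) For $k\ge3$ there is a constant $C_k$, depending only on $k$, such that*
$$
\gamma^{1/k}\big(1-\gamma^{1/k}\big)^{k-1}\ \le\ R_k(\gamma)\ \le\ \gamma^{1/k}+C_k\,\gamma^{1/(k-1)}.
$$

*(c) $\ R_k(\gamma)\ge\sqrt\gamma$ for every $k\ge2$, and $R_3(\gamma)\ge\gamma^{1/3}$.*

*Proof.* See Appendix A for the lower bounds and Appendix B for the upper bounds. ∎

Parts (a) and (b) identify both the exponent and the leading constant as $\gamma\to0$. They also give the correction that restores validity. For fixed $k\ge3$ and $a\to0$, the largest nominal level that guarantees size at most $a$ is $(1+o(1))a^k$. For $k=2$ it is $(1+o(1))a^2/2$.

Part (c) concerns conventional levels. With three treated units, a nominal 95% set can cover the realized effect with probability below 64%. Guaranteeing 95% coverage requires a nominal level of at most $0.000125$.

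We have not optimized $C_k$, and we do not determine $R_k(\gamma)$ exactly at fixed $\gamma$ or as $k\to\infty$.

The next result shows that three natural changes do not improve the exponent. Put $L_k(\gamma)=\gamma^{1/k}(1-\gamma^{1/k})^{k-1}$.

**Proposition 2.** *Let $k\ge2$ and $\gamma\in(0,1)$.*

*(a) Let $D$ be any seminorm on $\mathbb R^k$ that vanishes exactly on constant vectors, such as the range or the mean absolute deviation. Then $R(\gamma;|\bar y|/D(y))\ge L_k(\gamma)$.*

*(b) If $F$ is restricted to scale mixtures of centered normal laws, the worst-case size of $|t|$ is at least $P[|Z|>k|Z-1|]\,L_k(\gamma)$, where $Z\sim N(0,1)$.*

*(c) There are iid effects, independent of the errors, for which the unconditional rejection probability of $|t|$ has supremum over $F\in\mathcal F$ at least $L_k(\gamma)/e$.*

*Proof.* See Appendix A. ∎

By part (c), the problem remains if the inverted test is reported as a prediction set.

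### 3.3. Statistics that are valid for every error law

**Proposition 3.** *Let $T:\mathbb R^k\to\mathbb R$ be continuous. Then $R(\gamma;T)\le\gamma$ for all $\gamma\in(0,1)$ if and only if $T(y)$ is a function of $\bar y$.*

*Proof.* See Appendix C.1. ∎

Within this class of statistics, Condition 1 of AF is thus the weakest possible restriction, even when effects are deterministic.

### 3.4. Error laws under which studentization is harmless

Consider a decision rule $\phi(y,\xi)\in\{0,1\}$. Here $y$ is the vector of treated outcomes minus the hypothesized effect. The variable $\xi$ collects the control data and any external randomization.

**Condition C.** *For every $\xi$ and $m$, the set $\{y:\bar y=m,\ \phi(y,\xi)=1\}$ is convex and invariant under permutations of the coordinates.*

For a rule that uses only $\bar y$, each of these sets is empty or a whole hyperplane. For the rule $|t(y)|>c$, each is empty or a ball in the hyperplane.

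**Proposition 4.** *Let $X_1,\dots,X_k$ be iid with a density, and let $\xi$ be independent of them.*

*(a) If the density is log-concave, every $\phi$ satisfying Condition C obeys*
$$
E\phi(X+\eta,\xi)\le E\phi(X,\xi)\qquad\text{for all }\eta\in H. \tag{1}
$$

*(b) If no version of the density is log-concave, some $\phi$ satisfying Condition C violates (1).*

*(c) For any density, Condition C and $E\phi(X,\xi)\le\gamma$ imply $E\phi(X+\eta,\xi)\le1-(1-\gamma)/k$ for all $\eta\in H$. No smaller bound holds for all densities and all such rules.*

*Proof.* See Appendix C.2. ∎

Part (a) holds in finite samples. Under log-concave errors and Assumption 2.2, any valid test of the sharp null that satisfies Condition C is valid for the realized effect. The permutation test of Section 2 need not satisfy Condition C at finite $N_0$, but its limit does. By Lemma 1, it is asymptotically valid under log-concave errors.

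*Remark 1.* Log-concavity does not help under arbitrary dependence between effects and errors. If $\alpha_i=-\epsilon_i$, the treated outcomes are identical. At $b=\bar\alpha$ the observed $|W|$ then diverges, while the permutation distribution has the same limit as in Lemma 1. Coverage of $\bar\alpha$ tends to zero for every $F\in\mathcal F$. Condition C therefore extends the result of AF on realized effects, but not their result on prediction sets.

## References

Alvarez, L. and Ferman, B. (2025). On the relationship between prediction intervals, tests of sharp nulls and inference on realized treatment effects in settings with few treated units. arXiv:2506.14998.

Alvarez, L., Ferman, B. and Wüthrich, K. (2025). Inference with few treated units. arXiv:2504.19841.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

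Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139.

Chen, X., Kiesel, J. W. and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

Conley, T. G. and Taber, C. R. (2011). Inference with "difference in differences" with a small number of policy changes. *Rev. Econ. Stat.* 93.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Ferman, B. and Pinto, C. (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Rev. Econ. Stat.* 101.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Hotelling, H. (1961). The behavior of some standard statistical tests under nonstandard conditions. *Proc. Fourth Berkeley Symp.* 1.

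Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econ. Statist.* 28.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36.

MacKinnon, J. G. and Webb, M. D. (2020). Randomization inference for difference-in-differences with few treated clusters. *J. Econometrics* 218.

Marshall, A. W. and Olkin, I. (1974). Majorization in multivariate distributions. *Ann. Statist.* 2.

Mudholkar, G. S. (1966). The integral of an invariant unimodal function over an invariant convex set—an inequality and applications. *Proc. Amer. Math. Soc.* 17.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116.

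## Appendix A. Examples giving the lower bounds

Throughout the appendices, write
$$
S(y)=\sum_iy_i,\qquad Q(y)=\sum_iy_i^2,\qquad
\|y\|^2=\frac{kQ(y)-S(y)^2}{k-1}=\frac1{k-1}\sum_{i<j}(y_i-y_j)^2 .
$$
Then $t(y)=S(y)/\|y\|$. The seminorm $\|\cdot\|$ is Euclidean on $\mathbb R^k$ modulo constant vectors. The coordinate vectors satisfy $\|e_i\|=1$ and $\langle e_i,e_j\rangle=-1/(k-1)$ for $i\ne j$.

For $c>0$, the rejection region is
$$
K_c=\{y:|S(y)|>c\|y\|\}=\{y:S(y)^2>\tau Q(y)\},\qquad \tau=\frac{kc^2}{c^2+k-1}.
$$
The number $\tau$ increases with $c$. It equals $1$ at $c=1$ and $k-1$ at $c=k-1$.

The following lemma lets us ignore the constraints defining $\mathcal F$.

**Lemma 2.** *Let $F_0$ have a density and finite variance, and suppose $P_{F_0}[T(\epsilon)>c]<\gamma$. Then, for each $\eta\in H$,*
$$
\sup_{F\in\mathcal F}P_F[T(\epsilon+\eta)>c_\gamma(F;T)]\ge P_{F_0}[T(\epsilon+\eta)>c].
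$$

*Proof.* Take $F=(1-\omega)F_0+\omega N(m_\omega,1)$, with $m_\omega$ chosen to give mean zero. Then $F\in\mathcal F$, and probabilities of events in $\mathbb R^k$ change by at most $k\omega$. Thus $c_\gamma(F;T)\le c$ for small $\omega$. Let $\omega\to0$. ∎

In each example below, the variables used to build the errors are independent, and $Z_i\sim N(0,1)$. Put $\eta^*=k^{-1}\mathbf 1-e_1$.

### A.1. Propositions 1(a), 1(b), 2(a) and 2(c)

Let $T(y)=|\bar y|/D(y)$, a class that includes $|t|$. Take $\epsilon_i=B_i+\sigma Z_i$, where $B_i\sim\mathrm{Bernoulli}(q)$ and $q^k<\gamma$.

If $B=0$, then $T(\epsilon)=T(Z)$, which is almost surely finite. If $B$ is not constant, $T(\epsilon)\to T(B)<\infty$ as $\sigma\to0$. The remaining case $B=\mathbf 1$ has probability $q^k$. Hence there is a fixed $c$ such that $P[T(\epsilon)>c]<\gamma$ for all small $\sigma$.

On the event $B=e_1$ we have $\epsilon+\eta^*=k^{-1}\mathbf 1+\sigma Z$, so $T(\epsilon+\eta^*)\to\infty$. Lemma 2 gives $R(\gamma;T)\ge q(1-q)^{k-1}$. Letting $q\uparrow\gamma^{1/k}$ proves Proposition 2(a) and the lower bound in Proposition 1(b).

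For Proposition 2(c), let the $\alpha_i$ be iid, equal to $-1$ with probability $1/k$ and to $0$ otherwise. Then $\eta$ is a permutation of $\eta^*$ with probability $(1-1/k)^{k-1}\ge1/e$, and the preceding bound applies on that event.

For the lower bound in Proposition 1(a), we may assume $\gamma<1/2$, since otherwise $\sqrt{2\gamma}-2\gamma\le0$. Let $B_i$ equal each of $\pm1$ with probability $q$, and $0$ otherwise, where $2q^2<\gamma$. The critical value is again bounded as $\sigma\to0$. The shifted statistic diverges for $B=(1,0)$ and $B=(0,-1)$. Thus $R_2(\gamma)\ge2q(1-2q)$, which tends to $\sqrt{2\gamma}-2\gamma$ as $q\uparrow\sqrt{\gamma/2}$.

### A.2. Proposition 1(c)

Let $V_i=e^{-LU_i}$, with $U_i$ uniform on $[0,1]$. As $L\to\infty$, the ratio of the second largest $V_i$ to the largest tends to zero in probability. Therefore $t(V)\to1$.

Take $\epsilon_i=B_i+\sigma V_i$ with $B_i\sim\mathrm{Bernoulli}(q)$. For any fixed $c>1$, the contribution of the event $B=0$ to $P[\epsilon\in K_c]$ can be made arbitrarily small by choosing $L$ large. We then let $\sigma\to0$.

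*The bound $\sqrt\gamma$.* Let $\eta=\delta(e_k-k^{-1}\mathbf 1)$ with $\delta>0$ small. For $j<k$,
$$
\|e_j+\eta\|^2=1-\frac{2\delta}{k-1}+\delta^2<1=S(e_j)^2 .
$$
A binary vector $B$ with at least two ones has $S(B)>\|B\|$, and so $S(B)>\|B+\eta\|$ for small $\delta$. We can therefore fix $c>1$ such that $B+\eta\in K_c$ whenever $B_i=1$ for some $i<k$.

Under the sharp null, a vector $B$ with exactly one nonzero entry gives $t(\epsilon)\to1<c$. Since $K_c$ is open, Lemma 2 yields
$$
R_k(\gamma)\ge1-(1-q)^{k-1}\qquad\text{whenever }P[S(B)\ge2]<\gamma .
$$
Bernoulli's inequality gives
$$
\big(1-(1-q)^{k-1}\big)^2-P[S(B)\ge2]=(1-q)^{k-1}\big[(1-q)^{k-1}-1+(k-1)q\big]\ge0 .
$$
Increasing $q$ so that $P[S(B)\ge2]\uparrow\gamma$ proves $R_k(\gamma)\ge\sqrt\gamma$.

*The bound for $k=3$.* Take $c=2.1$, $q^3<\gamma$ and $\eta=\frac34\eta^*$. Binary vectors with one or two ones have $t=1$ or $t=2$. The sharp-null rejection probability can thus be made smaller than $\gamma$.

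If $B_1=1$, then $t(B+\eta)$ equals $4$, $8/\sqrt{13}$ or $4$, according as $B$ has one, two or three ones. All three values exceed $2.1$. Hence $R_3(\gamma)\ge q$, and we let $q\uparrow\gamma^{1/3}$.

### A.3. Proposition 2(b)

Take $\epsilon_i=Z_i(B_i+\sigma V_i)$, with $B_i$ and $V_i$ as in A.2 and $q^k<\gamma$. This is a normal scale mixture in $\mathcal F$.

On $B=0$, we have $|t(\epsilon)|\to1$ in probability as $L\to\infty$. If $B$ is not constant, the limit of $\epsilon$ as $\sigma\to0$ is a nonzero vector with a zero coordinate. Such a vector satisfies $S^2\le(k-1)Q$, that is, $|t|\le k-1$. Hence $c_\gamma(F)\le k$ for large $L$ and small $\sigma$.

On $B=e_1$, we have $|t(\epsilon+\eta^*)|\to|Z_1|/|Z_1-1|$. Letting $q\uparrow\gamma^{1/k}$ proves the claim. ∎

## Appendix B. Proof of the upper bounds in Proposition 1

Let $X_1,\dots,X_k$ be iid from any atomless law $F$. Fix $c>0$ and $\eta\in H$, and put
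$$
\gamma=P[X\in K_c],\qquad \mathcal E=\{X+\eta\in K_c\},\qquad p=\gamma^{1/k},\qquad \theta=\gamma^{1/(k-1)}.
$$
Note that $p^2\le\theta$. We prove that $P[\mathcal E]\le\sqrt{2\gamma}+2\gamma$ for $k=2$, and that $P[\mathcal E]\le p+C\theta$ for $k\ge3$. The letter $C$ denotes positive constants depending only on $k$.

The case $\eta=0$ is trivial. If $c\le1$, every vector with coordinates of one strict sign lies in $K_c$. Then $\gamma\ge2^{1-k}$ and both bounds are again trivial. So assume $\eta\ne0$ and $c>1$, and define
$$
r=\frac{c-1}{c+1},\qquad \Lambda=\log(1/r).
$$

### B.1. What calibration implies about the error law

A *band of width $w$* is an interval $[a,ae^w)$ with $a>0$, or its reflection through zero. Partition $\mathbb R\setminus\{0\}$ into bands of width $\Lambda$, called *cells*, and let $m_v$ be the mass of cell $v$.

**Lemma 3.**

*(i) Any $k$ points in a band of width $\Lambda$ form a vector in $K_c$.*

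*(ii) A band of width $A\Lambda$ has mass at most $\lceil A\rceil p$.*

*(iii) Consider a set of ordered pairs of cells in which each cell occurs at most $A$ times in each position. The cells of $(X_1,X_2)$ form such a pair with probability at most $A\theta$.*

*Proof.* (i) After scaling and reflection, the points lie in $[r',1]$ for some $r'\in(r,1)$. The function $S(y)-c\|y\|$ is concave, so it suffices to check that it is positive at the vertices of $[r',1]^k$. This is clear at constant vertices. At a vertex with $n$ ones, where $0<n<k$, put $n_*=\min(n,k-n)$. Then
$$
S(y)\ge n_*(1+r'),\qquad \|y\|=(1-r')\sqrt{\frac{n(k-n)}{k-1}}\le n_*(1-r'),
$$
and $(1+r')/(1-r')>c$.

(ii) By (i), a band of width $\Lambda$ has mass at most $p$.

(iii) By (i), $\sum_vm_v^k\le\gamma$. Jensen's inequality with weights $m_v$ gives
$$
\sum_vm_v^2\le\Big(\sum_vm_v^k\Big)^{1/(k-1)}\le\theta.
$$
Now sum $m_vm_{v'}\le(m_v^2+m_{v'}^2)/2$ over the given pairs. ∎

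We also use the Kantorovich inequality. For $x_1,\dots,x_n$ in a band of width $w$,
$$
\Big(\sum_ix_i\Big)^2\ge n\big(1-\tanh^2(w/2)\big)\sum_ix_i^2 . \tag{2}
$$
To verify it, scale the points into $[u,1]$ with $u=e^{-w}$. Summing $(x_i-u)(1-x_i)\ge0$ gives $(1+u)\sum x_i\ge\sum x_i^2+nu\ge2(nu\sum x_i^2)^{1/2}$, which is (2).

**Lemma 4.** *Let $k\ge3$ and $0<\delta<1/2$. Let $J$ be a band of width $w$ whose points have modulus at least $a>0$. If*
$$
(1-2\delta)\max\big\{(k-1)(1-w^2/4),\ 1+e^{-w}\big\}>\tau, \tag{3}
$$
*then $F(J)\,P[|X_1|\le\delta a]\le\theta$.*

*Proof.* Take $k-1$ points in $J$, with sum $S'$ and sum of squares $Q'$. By (2), $S'^2\ge(k-1)(1-w^2/4)Q'$. Since $k-1\ge2$, we also have
$$
S'^2-Q'=\sum_ix_i\sum_{j\ne i}x_j\ge e^{-w}Q'.
$$
Adding a point of modulus at most $\delta a$ multiplies $S'^2/Q'$ by at least $(1-\delta)^2/(1+\delta^2)\ge1-2\delta$. By (3), the resulting vector lies in $K_c$. Thus $F(J)^{k-1}P[|X_1|\le\delta a]\le\gamma$, and taking roots gives the claim. ∎

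### B.2. Two treated units

Here $K_c$ consists of the pairs of one strict sign whose ratio lies in $(r,1/r)$. Write $\gamma=\gamma_++\gamma_-$ for the probabilities of its positive and negative halves. By symmetry, assume $\eta=(d,-d)$ with $d>0$.

The vector $X+\eta$ is in the positive half exactly when $X_2\in I(X_1)$, where
$$
I(x)=\big(d+r(x+d),\ d+(x+d)/r\big)
$$
for $x>-d$, and $I(x)$ is empty otherwise. Let $X_3$ be another independent draw. By Cauchy–Schwarz,
$$
P[X_2\in I(X_1)]^2\le P[X_2\in I(X_1),\ X_3\in I(X_1)].
$$
Outcomes with $(X_2,X_3)\in K_c$ contribute at most $\gamma_+$ to the right side.

For the other outcomes, let $a_1<a_2$ be the ordered values of $X_2,X_3$. They are positive and satisfy $r^2<a_1/a_2\le r$, because the endpoints of $I(x)$ have ratio at most $r^{-2}$. They thus lie in positive cells one or two steps apart. This has probability at most $4\sum_{v\text{ positive}}m_v^2\le4\gamma_+$.

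Given such $a_1,a_2$, put $z=a_1-(1+r)d$. The inclusions $a_1,a_2\in I(X_1)$ imply
$$
z\le ra_2-(1+r)d<X_1<z/r .
$$
This is impossible if $z\le0$. If $z>0$, it has probability at most $\sqrt{\gamma_+}$ by Lemma 3(i). Consequently
$$
P[X_2\in I(X_1)]\le\big(\gamma_++4\gamma_+^{3/2}\big)^{1/2}\le\sqrt{\gamma_+}+2\gamma_+ .
$$
Applying the same argument to $(-X_2,-X_1)$ bounds the negative half by $\sqrt{\gamma_-}+2\gamma_-$. The sum is at most $\sqrt{2\gamma}+2\gamma$. ∎

### B.3. Three or more treated units: $1<c\le1.9$

From now on $k\ge3$. Let $M\ge M'$ be the two largest values of $|X_i|$, and put $h=\|\eta\|>0$. We will use $S(X+\eta)=S(X)$ and $\|y\|\le\sum_i|y_i|$.

In the present range $\Lambda>1$, and we show that $P[\mathcal E]\le C\theta$.

We first choose $w$ and $\delta$ that satisfy (3), with
$$
\Lambda/C\le w\le C\Lambda,\qquad \delta\ge e^{-C\Lambda}.
$$
The number $u=\tau-1=(k-1)(c^2-1)/(c^2+k-1)$ lies between $e^{-\Lambda}/C$ and $Ce^{-\Lambda}$. If $u<0.1$, take $e^{-w}=4u$ and $\delta=u/2$. Then (3) holds because $(1-u)(1+4u)>1+u$. If $u\ge0.1$, then $\Lambda\le C$. Since $c\le1.9<k-1$, the number $\tau$ is bounded away from $k-1$, and small constants $w,\delta$ will do.

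Fix $a>0$ and let $J_\pm=\pm[a,ae^w)$. Lemma 3(ii) gives $F(J_\pm)\le Cp$ and $P[\delta a<|X_1|<ae^w]\le Cp$. With Lemma 4, we obtain
$$
P[a\le M<ae^w]\le k\sum_\pm F(J_\pm)\big(P[|X_1|\le\delta a]+Cp\big)\le C(\theta+p^2)\le C\theta . \tag{4}
$$

On $\mathcal E$, the triangle inequality gives $h\le\|X+\eta\|+\|X\|\le2kM$ and
$$
c(M-kM'-h)\le c\|X+\eta\|<|S(X)|\le M+kM'.
$$
The last display implies $M<ke^\Lambda(M'+h)$. Hence on $\mathcal E$,
$$
M<2ke^\Lambda M'\qquad\text{or}\qquad \frac h{2k}\le M<2ke^\Lambda h .
$$
In the first event, two coordinates have log-moduli within $C\Lambda$ of each other. Its probability is at most $C\theta$ by Lemma 3(iii). The second event is covered by at most $C$ events of the form (4). Thus $P[\mathcal E]\le C\theta$.

### B.4. Three or more treated units: $c>1.9$

Now $2/c\le\Lambda\le1.2$. Put $\delta_0=1/(100k)$.

**Step 1: two large errors contribute at most $C\theta$.** On $\mathcal E\cap\{M'\ge\delta_0M\}$ there are $i\ne j$ with $\delta_0|X_j|\le|X_i|\le|X_j|=M$ and
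$$
|X_i-X_j+\eta_i-\eta_j|\le\sqrt{k-1}\,\|X+\eta\|\le CM/c\le C\Lambda|X_j| .
$$
Fix $i,j$ and the cell containing one of these two coordinates. Let $a$ be the smallest modulus in that cell. The other coordinate then lies in a fixed interval of length at most $C\Lambda a$, and its modulus is at least $\delta_0a$. Every cell containing a point of that modulus or larger has length at least $\Lambda a/C$. So the other coordinate lies in one of at most $C$ cells.

Lemma 3(iii), summed over $i,j$, gives $P[\mathcal E,\ M'\ge\delta_0M]\le C\theta$.

**Step 2: a single large error must fall in a band of mass at most $p$.** Define
$$
\mathcal E_j^\pm=\mathcal E\cap\{\pm X_j=M,\ M'<\delta_0M\},\qquad X^{(j)}=X-X_je_j .
$$
On $\mathcal E_j^\pm$, with $c'=c/1.01$,
$$
\|X^{(j)}\|\le0.01M,\qquad 0.99M\le\pm S(X)\le1.01M,\qquad \|X+\eta\|<M/c'. \tag{5}
$$
Let $z=-\langle e_j,X^{(j)}+\eta\rangle$, which does not depend on $X_j$. Cauchy–Schwarz gives $|X_j-z|<|X_j|/c'$. Given the other coordinates, $X_j$ is therefore confined to a band of width $w=\log\frac{c'+1}{c'-1}$. For this width, $\tanh(w/2)=1/c'$.

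By (2), any $k$ points in that band satisfy $S^2/Q\ge k(1-c'^{-2})$. This exceeds $\tau$ exactly when $c'^2>1+c^2/(k-1)$. That inequality holds because $c'^2>0.98c^2>1+c^2/2$ and $k\ge3$. The band therefore has mass at most $p$, and
$$
P[\mathcal E_j^\pm\mid X^{(j)}]\le p. \tag{6}
$$

**Step 3: each sign allows at most one unit.** By (5), on $\mathcal E_j^\pm$ we have $\|X_je_j+\eta\|<0.55M$. It follows that
$$
h/2<M<3h, \tag{7}
$$
and that the angle between $\pm e_j$ and $-\eta$ is less than $45^\circ$.

Distinct vectors $e_i,e_j$ form an angle greater than $90^\circ$. Hence at most one of the events $\mathcal E_j^+$ is nonempty, and likewise for $\mathcal E_j^-$. Choose $j_+$ and $j_-$ so that all events other than $\mathcal E^+=\mathcal E_{j_+}^+$ and $\mathcal E^-=\mathcal E_{j_-}^-$ are empty.

Since $k\ge3$, we can pick $l\notin\{j_+,j_-\}$. Write $y=X+\eta$. By (6),
$$
P[\mathcal E^+,\ y_l>0]+P[\mathcal E^-,\ y_l<0]\le p\,P[y_l>0]+p\,P[y_l<0]\le p. \tag{8}
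$$
This is the leading term.

**Step 4: the remaining sign patterns contribute at most $C\theta$.** We bound the probability of $\mathcal B=\mathcal E^+\cap\{y_l\le0\}$. The event $\mathcal E^-\cap\{y_l\ge0\}$ is handled by reflection.

Write $S=S(y)$, $Q=Q(y)$ and $\rho=k-1-\tau$. Let $Q'=\sum_{i\ne l}y_i^2$. On $\mathcal B$ we have $S>0$, $\sum_{i\ne l}y_i=S+|y_l|$ and $S^2>\tau Q'$. Lagrange's identity gives
$$
\sum_{\substack{i<i'\\ i,i'\ne l}}(y_i-y_{i'})^2+2S|y_l|+y_l^2=(k-1)Q'-S^2<\rho Q'. \tag{9}
$$
If $\rho\le0$, then $\mathcal B$ is empty. So assume $\rho>0$. Then $c<k-1$, and hence $\Lambda\ge1/C$.

Fix $i\notin\{j_+,l\}$. Since $Q'\le Q<S^2$, equations (5), (7) and (9) yield
$$
|y_{j_+}-y_i|\le4\sqrt\rho\,h,\qquad |y_l|\le2\rho h .
$$
Thus $X_l$ lies in a fixed interval $I$ of length $2\rho h$. Given $X_i$, the coordinate $X_{j_+}$ lies in an interval $J\subset(h/2,3h)$ of length at most $8\sqrt\rho\,h$. By independence,
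$$
P[\mathcal B]\le F(I)\sup_JF(J),
$$
where the supremum is over all such intervals.

Put $\kappa=1/(5k)$ and $\beta=P[|X_1|\le\kappa\rho h]$. The part of $I$ outside $[-\kappa\rho h,\kappa\rho h]$ is covered, up to endpoints, by two bands of width $\log(1+2/\kappa)\le C\Lambda$. Each $J$ lies in a band of width $\log6\le C\Lambda$. Lemma 3(ii) gives
$$
F(I)\le\beta+Cp,\qquad F(J)\le Cp .
$$

Each $J$ is also covered by at most $C$ bands of width $w=\kappa\sqrt\rho$ whose points are at least $a=h/2$. Take $\delta=2\kappa\rho<2/5$, so that $\delta a=\kappa\rho h$. Condition (3) holds because
$$
(1-4\kappa\rho)(k-1)(1-\kappa^2\rho/4)\ge(k-1)(1-5\kappa\rho)>k-1-\rho=\tau .
$$
Lemma 4 now gives $F(J)\beta\le C\theta$. Therefore $P[\mathcal B]\le C(\theta+p^2)\le C\theta$.

Combining Step 1, equation (8) and Step 4 gives $P[\mathcal E]\le p+C\theta$. Together with B.3, this proves the upper bound in Proposition 1(b). ∎

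## Appendix C. Proofs of the remaining results

### C.1. Proof of Proposition 3

Sufficiency was noted after Definition 1. For necessity, suppose $T$ is not constant on some hyperplane $\{\bar y=m\}$. Then some point $x$ of that hyperplane is not a local maximum of the restriction of $T$. Otherwise every sublevel set of the restriction would be both open and closed, and connectedness would force it to be constant.

Let $W_1,\dots,W_k$ be iid and uniform on the coordinates of $x$. Choose $d>T(x)$ so that $T(W)$ takes no value in $(T(x),d]$, and put $g=P[T(W)>d]$.

By continuity and the choice of $x$, there is a small $\eta\in H$ with two properties. First, $T(x+\eta)>T(x)$. Second, $T(w+\eta)>d$ for each of the finitely many values $w$ of $W$ with $T(w)>d$. Fix $c$ strictly between $T(x)$ and $\min\{d,T(x+\eta)\}$.

For $\epsilon=W+\sigma Z$ and $\sigma\to0$,
$$
P[T(\epsilon)>c]\to g,\qquad \liminf P[T(\epsilon+\eta)>c]\ge g+P[W=x].
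$$
For any $\gamma$ strictly between $g$ and $g+P[W=x]$, Lemma 2 gives $R(\gamma;T)>\gamma$. ∎

### C.2. Proof of Proposition 4

(a) This is a case of the inequalities of Mudholkar (1966) and Marshall and Olkin (1974), and we include a short proof. We use Prékopa's (1973) theorem: integrating a log-concave function over some of its variables leaves a log-concave function of the others.

Let $f$ be the density. Fix $\xi$ and $m$, and define on $H$
$$
\psi(\eta)=\int_H\phi(m\mathbf 1+v+\eta,\xi)\prod_if(m+v_i)\,dv .
$$
By Condition C, the integrand is jointly log-concave in $(v,\eta)$, and $\psi$ is permutation invariant. Thus $\psi$ is log-concave. The $k$ cyclic shifts of $\eta$ average to zero, so $\psi(0)\ge\psi(\eta)$. Integrating over $m$ and $\xi$ proves (1).

(b) Suppose (1) holds for the indicators of all cubes $(x-w,x+w)^k$, each of which satisfies Condition C. Then the continuous function $g(x)=P[|X_1-x|<w]$ obeys
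$$
\prod_ig(x_i)\le g(\bar x)^k\qquad\text{for all }(x_1,\dots,x_k).
$$
Taking $k-1$ equal coordinates shows that
$$
g\big((1-\lambda)a+\lambda b\big)\ge g(a)^{1-\lambda}g(b)^\lambda \tag{10}
$$
for $\lambda=1/k$ and all $a,b$.

Fix $a,b$ with $g(a),g(b)>0$. The set of $\lambda\in[0,1]$ satisfying (10) is closed and contains $0$ and $1$. By the case $\lambda=1/k$, it contains a point strictly between any two of its points. It is therefore all of $[0,1]$, and $g$ is log-concave.

The densities $g/(2w)$ converge almost everywhere to the density of $X_1$ as $w\to0$. Their lower limit along a sequence is a log-concave version of that density. This proves the contrapositive of (b).

(c) The vectors $X+\pi\eta$, as $\pi$ runs over cyclic shifts, have the same mean as $X$ and average to $X$. By convexity, if all of them are rejected, so is $X$. Thus
$$
1-\phi(X,\xi)\le\sum_\pi\big(1-\phi(X+\pi\eta,\xi)\big).
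$$
All $k$ terms on the right have the same expectation, which gives the bound.

For sharpness, let $X_i=W_i+\sigma U_i$ with $\sigma=1/(4k)$. Here $W_i$ is uniform on $\{(k+1)^j:1\le j\le n\}$, and $U_i$ is independent and uniform on $[-1,1]$. Let $v(s)$ be the largest power of $k+1$ not exceeding $\max\{s+1/2,1\}$. Then $v(S(X))=\max_iW_i$.

Take $\xi$ uniform on $[0,1]$, and reject when
$$
\xi\le\gamma\qquad\text{or}\qquad\max_iy_i<v(S(y))-\sigma .
$$
This rule satisfies Condition C. At $y=X$ the second event never occurs, so $E\phi(X,\xi)=\gamma$.

For $\eta=3\sigma(ke_k-\mathbf 1)$, the second event occurs at $y=X+\eta$ whenever $W_k<\max_iW_i$. The probability of this tends to $1-1/k$ as $n\to\infty$. The rejection probability therefore approaches $\gamma+(1-\gamma)(1-1/k)=1-(1-\gamma)/k$. ∎
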